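# The Traveling Salesman Problem with Pickup and Delivery: Root Gaps and Branch-and-Cut Tree Sizes on Random Euclidean Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), a shortest tour must serve $n$ requests, visiting each pickup before its delivery. We ask what the valid inequalities of Dumitrescu, Røpke, Cordeau and Laporte achieve on large random instances. We define a relaxation of order $k$. It imposes every inequality implied by $k$ precedence relations, every valid integer inequality whose right-hand side is within $k$ of a traveling salesman inequality, and $k$ rounds of Chvátal–Gomory cuts. Order two already implies all the inequalities of these authors. For independent uniform points in the unit square, the bound of order $k$ is asymptotic to the length of the shortest tour *ignoring precedence* if and only if $k=o(n)$. The TSPPD optimum exceeds this length by a constant factor. Moreover, for some $\kappa>0$ and with high probability, branch-and-cut with single-variable branching and cuts of order at most $\kappa n$ needs $2^{\Omega(n)}$ nodes, even to reach a fixed small optimality gap.

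**Keywords.** Pickup and delivery, valid inequalities, integrality gap, Chvátal–Gomory cuts, branch-and-cut, probabilistic analysis.

## 1 Introduction

This paper studies the asymptotic strength of cutting planes for the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), which is the following problem. There are $2n$ *customers*, namely pickups $P=\{1,\dots,n\}$ and deliveries $D=\{n+1,\dots,2n\}$. *Request* $i$ is the pair $(i,n+i)$. Vertices $0$ and $2n+1$ are two copies of a depot. All vertices lie in the unit square, and $c_{ij}$ is Euclidean distance. One seeks a shortest route from $0$ to $2n+1$ that visits every customer once, with $i$ before $n+i$ for all $i\in P$. We write $z^*$ for its length, and $L$ for the length of a shortest Hamiltonian cycle on the customers, that is, the optimum of the *Traveling Salesman Problem* (TSP).

Valid inequalities for this problem and its relatives were found by Balas et al. [1995], Ruland and Rodin [1997] and Cordeau [2006]. Dumitrescu et al. [2008] added several families and combined them in a branch-and-cut algorithm. Their Table 2 shows a trend on uniform random instances. On average, the additional inequalities close 91% of the gap of the basic relaxation for $n=10$, 79% for $n=20$ and 54% for $n=35$. Where does this trend end, and could more inequalities of the same kind reverse it?

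The closest results concern the TSP. Frieze and Pegden [2017] proved that the subtour relaxation has a constant relative gap on $N$ uniform points, and that branch-and-bound based on it needs $\exp(\Omega(N/\log^6N))$ nodes. Pegden and Sevekari [2020] extended this to comb inequalities of bounded size. Both results exploit missing facets of the TSP polytope, whereas we grant the algorithm all of these facets. For the TSPPD, Stein [1978] proposed a limit formula for $z^*/\sqrt n$, which Haimovich [1985] refuted. We know of no earlier proof that $z^*/L$ stays bounded away from one, and of no probabilistic analysis of TSPPD inequalities.

We show that, on uniform instances, precedence lengthens the optimal tour by a constant factor, and that the inequalities of Dumitrescu et al. recover a vanishing fraction of this increase. The same holds for every order $k=o(n)$ of the hierarchy described in the abstract, and fails at every linear order. We also obtain a $2^{\Omega(n)}$ lower bound on tree size for single-variable branching at a small linear order. General disjunctive cuts, formulations with further variables and branching on cutsets are outside our results.

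Section 2 defines the hierarchy, and Section 3 places the inequalities of Dumitrescu et al. in it. Section 4 constructs a family of tours, from which Section 5 obtains short fractional solutions. Section 6 bounds the cost of precedence from below. The main theorems follow in Section 7, and conclusions in Section 8.

## 2 Mathematical model

A *tour* is a sequence $(0,v_1,\dots,v_{2n},2n+1)$ listing all customers, with $v_1\in P$ and $v_{2n}\in D$, closed by the arc $(2n+1,0)$. It *respects* request $i$ if $i$ precedes $n+i$, and it is *feasible* if it respects all requests.

We identify a tour with its arc incidence vector $y$. The edge variables of Dumitrescu et al. [2008] are $x_{ij}=y_{ij}+y_{ji}$, so an integer inequality in $x$ is also an integer inequality in $y$. For $I\subseteq P$, let $Q_I$ be the convex hull of the tours that respect all requests in $I$. Thus $Q_\emptyset$ satisfies every TSP inequality, and $Q_P$ projects onto the TSPPD polytope.

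**Definition 2.1.** *The* defect *of an inequality $ay\ge b$, with $a$ and $b$ integer, is $b-\min\{ay:y\in Q_\emptyset\}$.*

The defect is the largest amount by which a tour, feasible or not, can violate the inequality. It restricts neither the coefficients nor the number of requests involved. It plays a role similar to the pitch of Bienstock and Zuckerberg [2004].

A *node* $\nu$ is a set of equations, each fixing a variable $x_{ij}$ or $y_{ij}$ at 0 or 1. Let $\mathscr T(\nu)$ be the set of feasible tours satisfying them.

**Definition 2.2.** *The set $R_k(\nu)$ consists of the vectors $y$ such that*

i. *$y$ satisfies the equations of $\nu$;*

ii. *$y\in Q_I$ for every $I\subseteq P$ with $|I|\le k$;*

iii. *$y$ satisfies every integer inequality of defect at most $k$ that is valid for $\mathscr T(\nu)$.*

The *Chvátal–Gomory closure* of a set $R$ is obtained by imposing $ay\ge\lceil\beta\rceil$ whenever $a$ is integer and $ay\ge\beta$ holds on $R$. Let $R^{(j)}$ be the result of $j$ successive closures. The *bound of order $k$* is
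$$z_k(\nu)=\min\{cy:y\in R_k(\nu)^{(k)}\},$$
with $\min\emptyset=\infty$. At the root node $\nu=\emptyset$ we write $R_k$ and $z_k$. Clearly $L\le z_k\le z^*$.

**Definition 2.3.** *A* tree *is a finite binary tree of nodes, rooted at $\emptyset$, in which the two children of a node fix one more variable at 0 and at 1. It* proves the bound $z$ at order $k$ *if $z_k(\nu)\ge z$ at every leaf.*

Suppose that a branch-and-cut algorithm branches on single variables and that its cuts at each node $\nu$ hold on $R_k(\nu)^{(k)}$. On termination it has built a tree proving $z^*$ at order $k$, whatever its separation procedures, branching rule and heuristics.

**Definition 2.4.** *In a* randomly paired *instance, the depot and $2n$ points are placed arbitrarily in the unit square, and the labels $1,\dots,2n$ are assigned to the points uniformly at random. In a* uniform *instance, the depot and the customers are independent uniform points of the square.*

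Apart from scaling and rounding, these are the models of rule C in data set 2, and of data set 1, of Dumitrescu et al. [2008]. A uniform instance is randomly paired once we condition on its set of points. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the point sets in the first model.

Few [1955] proved that any $j\ge1$ points of the unit square lie on a path of length at most $\sqrt{2j}+7/4$. We call such a path *short*. Together with one further edge, it has length at most $5\sqrt j$. Visiting all pickups and then all deliveries is feasible, so
$$L\le5\sqrt{2n},\qquad z^*\le12\sqrt n. \tag{1}$$

## 3 Valid inequalities

We write $x(S)$ for the sum of $x$ over the edges inside a vertex set $S$, $x(\delta(S))$ for the sum over the edges leaving $S$, and $x(S:T)$ for the sum over the edges between $S$ and $T$.

**Proposition 3.1.** *Every $y\in R_2$ satisfies the linear constraints of the model of Dumitrescu et al. [2008] and all the valid inequalities of their Section 4.*

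*Proof.* The degree and subtour elimination constraints hold on $Q_\emptyset$. In particular, every tour satisfies $x(S)\le|S|-1$ for nonempty proper subsets $S$. The following families are valid for feasible tours, so by condition iii it suffices to bound their defects.

- *Precedence constraints* read $x(\delta(S))\ge4$. Every tour has $x(\delta(S))\ge2$, so the defect is at most 2.
- *Generalized order constraints* read $\sum_{j=1}^m x(S_j)\le\sum_{j=1}^m(|S_j|-1)-1$. The defect is at most 1.
- *The $\pi$- and $\sigma$-inequalities* require a sum of edge variables to be at least 1. The defect is at most 1.
- *Lifted and generalized lifted subtour elimination constraints* read $x(S)+\sum_jx(T_j)\le|S|-1+\sum_j(|T_j|-2)$. Here $|T_j|\ge2$, and the sets $T_j$ share one vertex and are otherwise disjoint. That vertex has degree two, so at most two of the sets have $x(T_j)=|T_j|-1$. The defect is at most 2.
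- *Depot constraints* read $2x(S)+x(S:T)\le2|S|-2$, with $S\cap T=\emptyset$. Since $2x(S)+x(\delta(S))=2|S|$, the defect is at most 2.
- *Start-end constraints* bound by $|S|-1$ a sum over some edges inside a customer set $S$ and some edges from $S$ to the depots. A tour uses at most two edges of the second kind, so the defect is at most 2.

There remain the *doubly generalized order matching constraints*, which include the other order matching constraints:
$$x(H)+\sum_{j=1}^m x(T_j)\le|H|+\sum_{j=1}^m|T_j|-2m. \tag{2}$$
Here all sets consist of customers, $i_j\in T_j\cap H$, $n+i_j\in T_j\setminus H$, and the sets $T_j\setminus H$ are disjoint. Every tour that respects request $i_j$ satisfies
$$\sum_{u\in H}\ \sum_{v\in T_j\setminus H}y_{uv}\ \ge\ x(T_j)-|T_j|+2. \tag{3}$$
Indeed, the right-hand side is positive only if $T_j$ is visited consecutively. It then equals 1, and the path from $i_j$ to $n+i_j$ contains an arc counted on the left. Hence (3) holds on $R_1$. The arc sets in (3) are disjoint for different $j$, and all their arcs leave $H$. The total weight leaving $H$ is $|H|-x(H)$, so summing (3) gives (2).

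Finally, reversing tours while exchanging pickups with deliveries, and the two depots, preserves $R_2$. The mirror images of all these inequalities therefore hold as well. □

## 4 A family of tours

We group the customers into small cells and build tours that cross the square $K$ times. A cell is either served during one pass or *split*, with its pickups served in the first pass and its deliveries in the last. Splitting all cells gives a feasible but long tour. We shall see that any small linear number of cells can be scheduled consistently while splitting each one only with small probability.

Several ingredients are borrowed. Dissections and repeated passes go back to Karp [1977] and Stein [1978], and fixed interface points are used by Pegden and Sevekari [2020]. Locally sparse random graphs were used to prove integrality gaps by Arora et al. [2006]. Cyclic labels appear in the hardness proof of Svensson [2013] for feedback vertex set. Extending labels along paths is a standard argument in oriented coloring (Nešetřil et al. [1997]).

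In Sections 4 and 5 the instance is randomly paired, $K\ge4$ is a fixed integer, and $n$ is large in terms of $K$. The constants in $O(\cdot)$ are absolute. Put
$$s=K^4,\qquad q=\lceil\sqrt n/K^3\rceil,\qquad\eta=1/(3K).$$

### 4.1 Cells and the request graph

Before drawing the labels, divide the unit square into $q^2$ equal squares and take a shortest cycle through the customers of each. By the dissection bound of Karp [1977], these cycles have total length at most $L+O(q)$. Cut each cycle into runs of $s$ consecutive customers, leaving fewer than $s$ over. The runs are the *cells*. There are $M\le2n/s$ cells and at most $sq^2\le2n/K^2$ leftover customers.

Joining the two ends of a cell $C$ gives a cycle, whose length we denote by $\ell_C$. Every edge inside a square has length at most $\sqrt2/q$, so
$$\sum_C\ell_C\le L+O(q+M/q)=L+O(\sqrt n/K),\qquad\ell_C\le\sqrt2\,K^7/\sqrt n. \tag{4}$$

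The *request graph* $\Gamma$ has the cells as vertices. Each request with both ends in cells gives an arc from the cell of its pickup to the cell of its delivery. Paths, cycles and degrees in $\Gamma$ ignore directions. Loops and parallel arcs count as cycles. All degrees are at most $s$.

**Proposition 4.1.** *There is $\mu=\mu(K)>0$ such that, with high probability,*

(a) *at most $\sqrt n$ arcs of $\Gamma$ lie on cycles of length at most $K$;*

(b) *every set of $u\le\mu n$ cells spans at most $(1+\eta)u$ arcs.*

*Proof.* The probability that $j\le n/2$ given distinct pairs of points are all requests is at most
$$\frac1{(2n-1)(2n-3)\cdots(2n-2j+1)}\le n^{-j}.$$
A cycle of length $j$ is specified by $j$ cells and two points in each. The expected number of such cycles is at most $(Ms^2/n)^j\le(2s)^j$. Markov's inequality gives (a).

Define $\mu$ by $2es^2(2s^2\mu)^\eta=1/2$. For $1\le u\le\mu n$, put $j=\lceil(1+\eta)u\rceil$. A set of $u$ cells contains at most $s^2u^2/2$ pairs of points. The probability that some such set spans at least $j$ arcs is therefore at most
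$$\Big(\frac{en}u\Big)^u\Big(\frac{es^2u^2}{2jn}\Big)^j\le\Big(\frac{en}u\Big)^u\Big(\frac{2s^2u}n\Big)^{(1+\eta)u}=\Big[2es^2\Big(\frac{2s^2u}n\Big)^\eta\Big]^u.$$
This is at most $2^{-u}$ and tends to zero for each fixed $u$. The sum over $u$ tends to zero, which proves (b). □

From now on assume (a) and (b). Let $\Gamma'$ be $\Gamma$ without the arcs counted in (a).

**Proposition 4.2.** *Every set $U$ of at most $\mu n$ cells has a labeling $\lambda:U\to\mathbb Z_K$ such that $\lambda(C')-\lambda(C)\in\{1,2\}$ for each arc $(C,C')$ of $\Gamma'[U]$.*

*Proof.* Let $U$ be a smallest counterexample. Then $\Gamma'[U]$ is connected. Its minimum degree is at least two, since a vertex of smaller degree could be labeled last.

Call a path with $K-1$ arcs a *thread* if its inner vertices have degree two in $\Gamma'[U]$. If there is a thread, delete its inner vertices and label the rest. Each arc of the thread allows two consecutive increments, either $\{1,2\}$ or $\{-2,-1\}$. The possible total increments are thus $K$ consecutive integers, so the labeling extends. Hence there is no thread.

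Every cycle of $\Gamma'$ has more than $K$ arcs, so $\Gamma'[U]$ is not a cycle. Let it have $u$ vertices and $m\ge u$ arcs. Suppressing its vertices of degree two leaves $u'$ vertices and $m'\ge3u'/2$ edges. Each of these edges represents at most $K-2$ arcs. Consequently
$$m-u=m'-u'\ge\frac{m'}3\ge\frac m{3(K-2)}>\eta u,$$
contrary to Proposition 4.1(b). □

### 4.2 Passes and states

Any $u$ cells contain ends of at least $su/2\ge Ku$ requests. By Hall's theorem, we can choose $K$ *portals* $w_{C,1},\dots,w_{C,K}$ in each cell $C$ so that all portals belong to different requests.

Call a request *special* if it contains a portal or a leftover customer, or if its arc was deleted from $\Gamma$. Also declare one request without a portal special, which is possible since $KM<n$. There are at most $KM+sq^2+\sqrt n+1=O(n/K^2)$ special requests. The other requests, and their customers, are *ordinary*. Each ordinary request is an arc of $\Gamma'$.

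For $1\le t\le K$, let $W_t$ be the set of portals $w_{C,t}$. Let $W_0$ and $W_{K+1}$ be, respectively, the pickups and the deliveries of special requests that are not portals. Both are nonempty. The *backbone* is the closed route
$$(0,W_0,W_1,\dots,W_K,W_{K+1},2n+1),$$
in which each set is traversed along a short path. It respects every special request, since at most one end of a request is a portal. Its incidence vector $y^0$ satisfies
$$cy^0=O\big(K\sqrt M+\sqrt{n/K^2}\big)=O(\sqrt n/K). \tag{5}$$

Each cell $C$ is given a *state* in $\{*,2,\dots,K-1\}$.

- In state $t\ne*$, its ordinary customers are inserted immediately after $w_{C,t}$.
- In state $*$, the cell is *split*. Its ordinary pickups are inserted immediately after $w_{C,1}$, and its ordinary deliveries immediately after $w_{C,K}$.

Inserted customers follow the order of the cycle of $C$, starting from the portal. Let $d_{C,t}$ be the change in the incidence vector caused by state $t$. By the triangle inequality, one insertion costs at most $\ell_C$. Hence
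$$c\,d_{C,t}\le\ell_C\quad(t\ne*),\qquad c\,d_{C,*}\le2\ell_C. \tag{6}$$
Different insertions replace different backbone arcs. An assignment $\phi$ of states to all cells therefore gives the tour
$$y^\phi=y^0+\sum_Cd_{C,\phi(C)}.$$

**Remark 4.3.** *In $y^\phi$, each edge or arc variable depends on the state of at most one cell.* Indeed, the predecessor and successor of an ordinary customer are determined by the state of its cell. The only other variables that change correspond to backbone arcs leaving a portal, and these depend on the cell of the portal.

An assignment on a set of cells is *compatible* if $\phi(C)<\phi(C')$ for every arc $(C,C')$ of $\Gamma'$ between two unsplit cells of the set. If $\phi$ is compatible on $U$, then $y^\phi$ respects every ordinary request with both ends in cells of $U$. In particular, a compatible assignment on all cells gives a feasible tour.

**Proposition 4.4.** *Let $U$ be a set of at most $\mu n$ cells. For each $C\in U$, let $p_C$ be a distribution on the states with $p_C(t)\le1/K$ for $t\ne*$. Then there is a random compatible assignment on $U$ with marginals $p_C$.*

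*Proof.* Add a common uniform element of $\mathbb Z_K$ to the labels of Proposition 4.2, and represent the results in $\{1,\dots,K\}$. A cell with label $t\in\{2,\dots,K-1\}$ receives state $t$ with probability $Kp_C(t)$. In all other cases it is split. The marginals are as required.

Along an arc between unsplit cells, the difference of states is congruent to 1 or 2 modulo $K$ and has absolute value at most $K-3$. It is therefore 1 or 2. □

**Example.** Let $C_1,\dots,C_{2K}$ induce a directed cycle of $\Gamma'$. Every compatible assignment splits one of these cells. With $\lambda(C_j)=j$ and $p_C(t)=1/K$, the construction splits exactly four of them, and each cell is split with probability $2/K$.

## 5 Short fractional solutions

For a family $p=(p_C)$ of distributions on the states, define
$$y(p)=y^0+\sum_C\sum_tp_C(t)\,d_{C,t}.$$
This is the mean of $y^\phi$ for *every* random assignment with marginals $p_C$. We may thus verify different inequalities using different random assignments.

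A compatible assignment $\psi$ on a set $F$ of cells is *closed* if every neighbor in $\Gamma'$ of an unsplit cell of $F$ lies in $F$. Cells outside $F$ are *free*. The union of a closed assignment with a compatible assignment on free cells is compatible. We say that $\psi$ *reaches* a node $\nu$ if $y^\phi$ satisfies the equations of $\nu$ for every extension $\phi$ of $\psi$, compatible or not.

Given $\psi$ and $0\le\rho\le1/K^2$, let $B_\rho$ be the set of families $p$ such that $p_C$ is concentrated on $\psi(C)$ for $C\in F$, and
$$\Big|p_C(t)-\frac{K-1}{K^2}\Big|\le\rho\qquad(C\text{ free},\ t\ne*).$$
For a free cell, we then have $p_C(t)\le1/K$ for $t\ne*$, and every state has probability at least $1/K^2$. Let $\bar p$ be the only element of $B_0$. It splits each free cell with probability less than $3/K$.

**Proposition 5.1.** *If a closed assignment $\psi$ reaches $\nu$ and $k\le\mu n/K^2$, then $y(\bar p)\in R_k(\nu)^{(k)}$.*

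*Proof.* Call a free cell $C$ *active* for a vector $a$ if $a\,d_{C,t}$ is not the same for all states $t$. In Steps 1 to 3, $p$ is any element of $B_{1/K^2}$.

**1. Inequalities with few active cells.** Suppose that $ay\ge b$ is valid for $\mathscr T(\nu)$ and has at most $\mu n$ active cells. Assign the active cells by Proposition 4.4, use $\psi$ on $F$, and split all other cells. The resulting random tour always belongs to $\mathscr T(\nu)$. The states of inactive free cells do not affect $ay^\phi$, so the mean of $ay^\phi$ is $ay(p)$. Hence $ay(p)\ge b$.

**2. Conditions i and ii.** Condition i holds because $\psi$ reaches $\nu$. Let $|I|\le k$. At most $2k\le\mu n$ free cells contain an end of a request in $I$. Assign these by Proposition 4.4, use $\psi$ on $F$, and assign the other cells independently according to $p$. The resulting tour always respects $I$ and has mean $y(p)$. Thus $y(p)\in Q_I$.

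**3. Condition iii.** Let $ay\ge b$ be an integer inequality of defect at most $k$, valid for $\mathscr T(\nu)$. By Step 1, we may assume that it has more than $\mu n$ active cells. Extend $\psi$ to $\phi$ by giving every free cell a state minimizing $a\,d_{C,t}$. Since $y^\phi$ is a tour, $ay^\phi\ge b-k$. Each active cell has a state whose value exceeds its minimum by at least 1, and this state has probability at least $1/K^2$. Therefore
$$ay(p)\ge ay^\phi+\mu n/K^2\ge b.$$

**4. Chvátal–Gomory cuts.** We use an induction of the kind found in Chvátal et al. [1989]. Put $\rho_j=1/K^2-j/(\mu n)$, which is nonnegative for $j\le k$. We claim that $y(p)\in R_k(\nu)^{(j)}$ for all $p\in B_{\rho_j}$. Steps 2 and 3 give the case $j=0$.

Assume the claim for some $j<k$, and take $p\in B_{\rho_{j+1}}\subseteq B_{\rho_j}$. Let $ay\ge\beta$ hold on $R_k(\nu)^{(j)}$, with $a$ integer. Closures preserve integer points, so $ay\ge\lceil\beta\rceil$ is valid for $\mathscr T(\nu)$. If at most $\mu n$ cells are active, Step 1 applies.

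Otherwise, choose in each active cell a state $t$ with $a\,d_{C,t}\ne a\,d_{C,*}$. Move probability $1/(\mu n)$ between $t$ and $*$, toward the state of smaller value. The new family $p'$ lies in $B_{\rho_j}$, and
$$ay(p)\ge ay(p')+1\ge\beta+1\ge\lceil\beta\rceil.$$
This proves the claim. The proposition follows because $\bar p\in B_{\rho_k}$. □

**Theorem 5.2.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, with high probability, a randomly paired instance has the following properties for all $k\le\kappa n$:*

(a) *$z_k<L+\varepsilon\sqrt n$;*

(b) *every tree proving the bound $L+\varepsilon\sqrt n$ at order $k$ has at least $2^{\kappa n}$ leaves.*

*Proof.* If $|F|\le n/K^8$, then (1) and (4)–(6) give
$$cy(\bar p)\le cy^0+\Big(1+\frac3K\Big)\sum_C\ell_C+\sum_{C\in F}\ell_C\le L+O(\sqrt n/K).$$
Choose $K$ so that the last term is less than $\varepsilon\sqrt n$, and put
$$\kappa=\min\Big\{\frac\mu{K^2},\ \frac1{2K^8(s+1)}\Big\}.$$
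By Proposition 5.1, every node reached by a closed assignment on at most $n/K^8$ cells has $z_k(\nu)<L+\varepsilon\sqrt n$. The empty assignment reaches the root, which proves (a).

In a tree as in (b), no such node is a leaf. We show by induction on $j$ that a node reached by a closed assignment $\psi$ on at most $n/K^8-j(s+1)$ cells has at least $2^j$ leaves below it. The case $j=0$ is clear.

Let $j\ge1$. As long as the branching variable has the same value for all extensions of $\psi$, descend to the child reached by $\psi$. This descent cannot end at a leaf. It therefore ends at a node whose branching variable takes both values. By Remark 4.3, this variable is a function of the state of one free cell $C$.

For each of the two values, give $C$ a state producing that value, and split its free neighbors. Its other neighbors are already split, because $\psi$ is closed and $C$ is free. We obtain two closed assignments, each with at most $s+1$ additional cells, that reach the two children. This completes the induction. Taking $j=\lfloor n/(K^8(s+1))\rfloor\ge\kappa n$ at the root proves (b). □

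## 6 The cost of precedence

A fixed ordering of the points respects $j$ given requests with probability $2^{-j}$. To show that precedence has a cost, it therefore suffices to show that there are few nearly optimal TSP cycles.

Perturbing the data is a familiar way of studying nearly optimal solutions; see, for example, Chatterjee and Ray [2024]. We combine it with Sudakov's inequality (Ledoux and Talagrand [1991]). This states that if $g^1,\dots,g^J$ are vectors at mutual distance at least $r$ and $\xi$ is a standard Gaussian vector, then
$$\mathbb E\max_j\langle g^j,\xi\rangle\ge c_0\,r\sqrt{\log J}, \tag{7}$$
where $c_0>0$ is an absolute constant.

**Proposition 6.1.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. For $N\ge3$ independent uniform points in the unit square, with probability at least $1/2$, at most $e^{\gamma N}$ Hamiltonian cycles have length within $\varepsilon\sqrt N$ of the minimum.*

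*Proof.* Scale the square to side $\sqrt N$. Denote the points by $X=(X_1,\dots,X_N)$ and the minimum cycle length by $L(X)\le5N$. For $\varepsilon\le1$, let $\mathscr A$ be the set of cycles of length at most $L(X)+\varepsilon N$. They all have length at most $6N$.

Let $u_{ij}$ be the unit vector from $X_i$ toward $X_j$. If $i$ has neighbors $j$ and $l$ on a cycle $Z$, put $g_i(Z)=u_{ij}+u_{il}$. This defines a vector $g(Z)\in\mathbb R^{2N}$. Below we choose $\alpha,\rho,\varepsilon\in(0,1)$, in this order.

**1. Perturbing the points.** Let $r_i$ be the distance from $X_i$ to the nearest other point. Since $\Pr(r_i\le r)\le\pi r^2$, we have $\mathbb E(1/r_i)\le2\sqrt\pi<4$. For planar vectors $v\ne0$ and $v'$, the arithmetic-geometric mean inequality gives
$$|v+v'|\le|v|+\frac{\langle v,v'\rangle}{|v|}+\frac{|v'|^2}{2|v|}.$$
Apply this to each edge of $Z\in\mathscr A$. For every displacement $h=(h_1,\dots,h_N)$ we obtain
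$$L(X+h)\le L(X)+\varepsilon N-\langle g(Z),h\rangle+2\sum_i\frac{|h_i|^2}{r_i}. \tag{8}$$

Take $h=\sqrt\varepsilon\,\xi$, with $\xi$ standard Gaussian and independent of $X$. Fold the displaced points back into the square by replacing each coordinate with its distance to $2\sqrt N\,\mathbb Z$. Folding does not increase distances.

The folded points are again independent and uniform. Indeed, by symmetry we may give each original coordinate a random sign without changing the folded law. The coordinate is then uniform modulo $2\sqrt N$, and it remains so after the displacement.

It follows that $\mathbb EL(X+h)\ge\mathbb EL(X)$. Put $\omega=\mathbb E_\xi\max_{Z\in\mathscr A}\langle g(Z),\xi\rangle\ge0$. Choosing the maximizing $Z$ in (8) and taking expectations gives $\sqrt\varepsilon\,\mathbb E\omega\le17\varepsilon N$. Hence, with probability at least $5/6$,
$$\omega\le102\sqrt\varepsilon\,N. \tag{9}$$

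**2. Counting small edge sets.** Call an edge set *light* if it has at most $26\alpha N$ edges and total length at most $6N$. Put $\tau=\alpha^{1/3}$ and $\Lambda=\sum_{i<j}e^{-\tau|X_i-X_j|}$. Integration over the plane gives $\mathbb E\Lambda\le\pi N/\tau^2$. So $\Lambda\le20N/\tau^2$ with probability at least $5/6$, and then
$$\prod_{i<j}\big(1+\alpha e^{-\tau|X_i-X_j|}\big)\le e^{\alpha\Lambda}\le e^{20\tau N}.$$
Each light set contributes at least $\alpha^{26\alpha N}e^{-6\tau N}$ to the expansion of this product. The number of light sets is thus at most
$$\exp\big(26N(\alpha\log(1/\alpha)+\alpha^{1/3})\big).$$
Fix $\alpha$ so that this is at most $e^{\gamma N/4}$.

**3. Recovering neighbors from $g_i$.** Call $i$ *ambiguous* if there are two different pairs $\{j,l\}$ and $\{j',l'\}$ of other points, all within distance $1/\alpha$ of $X_i$, with
$$|u_{ij}+u_{il}-u_{ij'}-u_{il'}|\le\rho.$$
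The pairs involve three or four points, and we may assume that $j$ occurs only once. Given the other points, $u_{ij}$ is confined to an arc of length at most $\pi\rho$. With $A=\pi/\alpha^2$, this confines $X_j$ to a sector of area at most $\rho A/2$. By a union bound, $i$ is ambiguous with probability at most $(\rho A/2)(A^2+A^3)\le\rho A^4$.

Fix $\rho=\alpha/(6A^4)$. With probability at least $5/6$, at most $\alpha N$ points are ambiguous.

**4. Counting cycles.** The events of Steps 1 to 3 hold together with probability at least $1/2$. Assume that they do. Choose a maximal family $Z_1,\dots,Z_J$ in $\mathscr A$ whose vectors $g(Z_j)$ are at mutual distance at least $r=\rho\sqrt{\alpha N}$. By (7) and (9),
$$\log J\le\frac{102^2\,\varepsilon N}{c_0^2\rho^2\alpha}.$$
Fix $\varepsilon$ so that this is at most $\gamma N/2$.

Every $Z\in\mathscr A$ satisfies $|g(Z)-g(Z_j)|<r$ for some $j$. Then at most $\alpha N$ points have $|g_i(Z)-g_i(Z_j)|>\rho$. At most $24\alpha N$ points lie on an edge of $Z$ or $Z_j$ longer than $1/\alpha$, and at most $\alpha N$ are ambiguous. Every other point has the same neighbors on both cycles.

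The sets $Z\setminus Z_j$ and $Z_j\setminus Z$ are therefore light. Together with $j$, they determine $Z$. Hence $|\mathscr A|\le Je^{\gamma N/2}\le e^{\gamma N}$. □

**Theorem 6.2.** *For every $\theta\in(0,1]$ there is $\varepsilon_\theta>0$ such that, with high probability, every tour of a uniform instance that respects requests $1,\dots,\lceil\theta n\rceil$ has length at least $L+\varepsilon_\theta\sqrt n$. In particular, $z^*\ge L+\varepsilon_1\sqrt n$ with high probability.*

*Proof.* Let $I=\{1,\dots,\lceil\theta n\rceil\}$. Let $L_I$ be the least length of a cycle $(v_1,\dots,v_{2n},v_1)$ over all orderings of the customers that respect $I$. Every tour respecting $I$ has length at least $L_I$, and $L_\emptyset=L$.

Apply Proposition 6.1 with $N=2n$ and $\gamma=\theta/4$, and condition on a set of points satisfying its conclusion. Each cycle arises from $4n$ orderings, and each ordering of the points respects $I$ with probability $2^{-|I|}$. The conditional probability that $L_I\le L+\varepsilon\sqrt{2n}$ is thus at most $4ne^{\theta n/2}2^{-\theta n}=o(1)$. For large $n$, the event
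$$\mathcal E=\{L_I>L+\varepsilon\sqrt{2n}\}$$
therefore has probability at least $1/3$.

If two instances differ in the positions of $j\ge1$ requests, their values of $L_I$ differ by $O(\sqrt j)$. To see this, delete those requests from an optimal ordering, and append their pickups and then their deliveries along short paths. The same bound holds for $L$.

In a product of $n$ probability spaces, the points at Hamming distance at least $j$ from an event $\mathcal E$ have probability at most $e^{-j^2/n}/\Pr(\mathcal E)$ (Talagrand [1995], Proposition 2.1.1). Apply this to the $n$ independent requests, with $j=\lceil n^{2/3}\rceil$. With high probability,
$$L_I-L\ge\varepsilon\sqrt{2n}-O(n^{1/3})\ge\varepsilon\sqrt n.\qquad\square$$

## 7 Performance of branch-and-cut

**Theorem 7.1.** *On uniform instances, for any sequence $k=k(n)$, the ratio $z_k/L$ tends to 1 in probability if and only if $k=o(n)$. In that case $(z_k-L)/(z^*-L)$ tends to 0 in probability.*

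*Proof.* The ratio $L/\sqrt n$ tends in probability to a positive constant (Beardwood et al. [1959]), and $z_k\ge L$. If $k=o(n)$, Theorem 5.2(a) shows that $(z_k-L)/\sqrt n$ tends to zero in probability. Both limits follow, the second by Theorem 6.2.

Otherwise $k\ge\theta n$ along a subsequence, for some $\theta\in(0,1]$. Along it, condition ii and Theorem 6.2 give $z_k\ge L+\varepsilon_\theta\sqrt n$ with high probability. □

**Theorem 7.2.** *There are absolute constants $\kappa,\Delta>0$ such that, with high probability, a uniform instance has the following properties for all $k\le\kappa n$:*

(a) *$z_k<(1-\Delta)z^*$;*

(b) *every tree proving the bound $(1-\Delta)z^*$ at order $k$ has at least $2^{\kappa n}$ leaves.*

*Proof.* Put $\Delta=\varepsilon_1/24$. By (1) and Theorem 6.2, with high probability $(1-\Delta)z^*\ge L+\varepsilon_1\sqrt n/2$. Apply Theorem 5.2 with $\varepsilon=\varepsilon_1/2$. □

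By Proposition 3.1, Theorem 7.2 applies to edge branching with all the inequalities of Dumitrescu et al. [2008], separated exactly. It still applies after adding every facet of the TSP polytope and all Chvátal–Gomory cuts of rank at most $\kappa n$.

Theorem 7.1 shows that the linear scale is the right one for the number of requests in condition ii. It is also the right one for the defect.

**Proposition 7.3.** *For every instance in the unit square and every $\varepsilon>0$, there is a valid integer inequality of defect at most $12n/\varepsilon$ whose addition to $Q_\emptyset$ gives a bound of at least $z^*-4\varepsilon\sqrt n$.*

*Proof.* Put $a_{ij}=\lfloor c_{ij}\sqrt n/\varepsilon\rfloor$, and let $b$ be the minimum of $ay$ over the feasible tours. A tour has $2n+2\le4n$ arcs, so
$$z^*\sqrt n/\varepsilon-4n\le b\le z^*\sqrt n/\varepsilon\le12n/\varepsilon.$$
Since $a\ge0$, the defect of $ay\ge b$ is at most $b$. Any $y\ge0$ satisfying this inequality has $cy\ge\varepsilon b/\sqrt n\ge z^*-4\varepsilon\sqrt n$. □

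## 8 Conclusions

On uniform instances of the TSPPD, precedence accounts for a constant fraction of the optimal length. Cuts of order $o(n)$, which include all the families of Dumitrescu et al. [2008], recover asymptotically none of it. Single-variable branching then needs exponentially many nodes. Our constants are very small, so these results describe the limit and do not predict the gaps observed at $n=35$. They do give a test for new inequalities: adding a family of defect $o(n)$, or one implied by the polytopes $Q_I$ with $|I|=o(n)$, cannot lift the asymptotic bound above the TSP length. Whether general disjunctive cuts or extended formulations do better remains open.

## References

S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2:19–51, 2006.

E. Balas, M. Fischetti, and W.R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.

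J. Beardwood, J.H. Halton, and J.M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

D. Bienstock and M. Zuckerberg. Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization*, 15:63–95, 2004.

S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

J.-F. Cordeau. A branch-and-cut algorithm for the dial-a-ride problem. *Operations Research*, 54:573–586, 2006.

I. Dumitrescu, S. Røpke, J.-F. Cordeau, and G. Laporte. The traveling salesman problem with pickup and delivery: polyhedral results and a branch-and-cut algorithm. Technical Report CIRRELT-2008-01, 2008.

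L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. *Random Structures & Algorithms*, 51:375–403, 2017.

M. Haimovich. On the asymptotic properties of Euclidean dial-a-ride routing. Working Paper OR 145-85, MIT Operations Research Center, 1985.

R.M. Karp. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research*, 2:209–224, 1977.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

J. Nešetřil, A. Raspaud, and E. Sopena. Colorings and girth of oriented planar graphs. *Discrete Mathematics*, 165/166:519–530, 1997.

W. Pegden and A. Sevekari. Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292, 2020.

K.S. Ruland and E.Y. Rodin. The pickup and delivery problem: faces and branch-and-cut algorithm. *Computers & Mathematics with Applications*, 33:1–13, 1997.

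D.M. Stein. An asymptotic, probabilistic analysis of a routing problem. *Mathematics of Operations Research*, 3:89–101, 1978.

O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
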